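# Learning Logic Programs with Axiomatized Background Knowledge: Determinacy Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single nonrecursive Horn clause can be made efficiently learnable by requiring it to be determinate, or by restricting the structure of the background knowledge. We prove that the second approach succeeds only by enforcing a form of the first, whenever the restriction is given by function-free Horn axioms, or by guarded or weakly acyclic dependencies. Over such a class, clauses of arbitrary size are polynomially PAC-learnable iff there is a constant $e$ such that each variable of each clause can be chosen as a partial function of $e$ arguments of the head. For classes closed under products and substructures, either *unary* partial functions suffice, or the clauses over a single member express all Boolean relations. As an application, we classify all sets of functional dependencies. The proof is based on counting the values of product homomorphisms on small substructures of powers.

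## 1 Introduction

In inductive logic programming (ILP), a target relation is to be defined by clauses that refer to a database of background facts. Even a single nonrecursive clause is hard to learn in general (see, e.g., [8]). A basic task of the theory is to identify the restrictions under which it becomes learnable in the PAC model [32].

One may restrict the clause. The best known restriction is *determinacy* of bounded depth [12, 25], where each new variable of the body is a function of a few earlier ones. Alternatively, one may restrict the background knowledge and leave the clause arbitrary. With the product homomorphism method, Horváth and Turán [21] obtained polynomial learning algorithms for forests and for unions of cycles. Horváth, Sloan and Turán extended them to unary function graphs [19] and unary partial function graphs [20]. The last paper stresses that its target clauses need not be determinate. It asks whether the approach extends to colored function graphs and to larger classes of digraphs.

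We determine the reach of this approach for all *local* classes of background knowledge. These include the finite models of any function-free universal Horn theory, and of any set of keys and foreign keys. We show that a local class is polynomially learnable iff every clause over it becomes determinate, of depth one and bounded arity, once its own Skolem functions are added as predicates. In that case a simple algorithm with invented predicates learns it. In every other case, polynomially many examples are insufficient, whatever the running time and the hypothesis language.

For classes closed under products and under deleting facts and elements, we give a combinatorial criterion and show that the Skolem functions can always be taken to be unary. Among such classes of digraphs, the unary partial function graphs and their reversals are the only maximal learnable ones. Colored unary partial function graphs are learnable with invented predicates, but not in the stricter sense of [20], unless NP = RP.

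The closest general results concern one *fixed* background structure. It is learnable if it has few subpowers [5, 10, 22], and it is otherwise hard under cryptographic assumptions [9]. There the algorithm and the degree of the polynomial depend on the structure, and learnability does not imply determinacy, as order constraints and linear equations show. Our main technical result says that in a local class, either one member expresses all Boolean relations or every member has a near-unanimity polymorphism. Results of a related kind are known for conservative binary structures [23] and for hypergraphs [17].

Section 2 introduces local classes, and Section 3 states the learning problem. Section 4 collects the known facts about product homomorphisms that we need. The characterization is proved in Section 5 and sharpened in Section 6. Section 7 contains remarks and open problems.

## 2 Structures and local classes

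We fix a finite vocabulary of background predicates with arities between $1$ and $r$, where $r\ge2$. A *structure* $\mathcal B$ consists of a finite nonempty set $V(\mathcal B)$ of constants and a set of ground atoms over them, called *facts*. We write $n=|V(\mathcal B)|$. A *substructure* $\mathcal A\subseteq\mathcal B$ is obtained by deleting facts and elements. The substructure $\mathcal B[X]$ has element set $X$ and contains all facts of $\mathcal B$ over $X$.

A *homomorphism* is a map that sends facts to facts. The elements of a *product* of structures are tuples, and an atom is a fact of the product iff it is a fact in every coordinate. The *diagonal* of the power $\mathcal B^t$ consists of the elements $\vec a=(a,\dots,a)$. Classes of structures are assumed closed under isomorphism.

### 2.1 Local classes

An element $z$ of $\mathcal B^t$ is *determined by* elements $x_1,\dots,x_c$ if $z$ results from applying some function $V(\mathcal B)^c\to V(\mathcal B)$ to them coordinatewise.

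**Definition 1.** A class $\mathcal K$ is *$c$-local* if for every $\mathcal B\in\mathcal K$, $t\ge1$ and nonempty $X\subseteq V(\mathcal B^t)$, there is an $\mathcal H\in\mathcal K$ with
$$\mathcal B^t[X]\subseteq\mathcal H\subseteq\mathcal B^t$$
in which every element is determined by at most $c$ elements of $X$. We call $\mathcal H$ a *hull* of $X$. A class is *local* if it is $c$-local for some $c\ge1$.

For fixed $\mathcal B$, hulls have polynomial size:
$$|V(\mathcal H)|\le n^{n^c}|X|^c. \tag{1}$$

The usual axioms for databases give local classes. Let $\alpha$ and $\beta$ denote conjunctions of atoms without constants. We consider universally quantified *denials* $\neg\alpha$, *equality dependencies* $\alpha\to x=y$, and *rules* $\alpha\to\exists\bar z\,\beta$. The *frontier* of a rule is the set of universal variables occurring in $\beta$.

A rule is *frontier-guarded* if its frontier has at most one variable or is contained in one atom of $\alpha$. Foreign keys and totality axioms are of this kind.

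A finite set of rules is *weakly acyclic* [13] if all frontier variables occur in the premises and the argument positions of the predicates can be ranked by nonnegative integers as follows. Whenever a frontier variable occurs in $\alpha$ at rank $i$, it occurs in $\beta$ only at ranks $\ge i$, and the variables $\bar z$ occur only at ranks $>i$.

**Proposition 1.** *The finite models of a set of denials, equality dependencies and rules form a local class in each of the following cases:*

*(i) no rule has an existential quantifier;*

*(ii) every rule is frontier-guarded;*

*(iii) the rules form a weakly acyclic set.*

*Proof.* Let $\mathcal B$ be a model. For every existential variable, fix a Skolem function in $\mathcal B$ whose arguments are the frontier variables, and let it act coordinatewise on $\mathcal B^t$. Start from $\mathcal B^t[X]$. While some rule is violated, add its conclusion, using these functions. Only facts of $\mathcal B^t$ are added, so the process ends in some $\mathcal H\subseteq\mathcal B^t$ satisfying the rules. A violation of a denial or an equality dependency in $\mathcal H$ would project to a violation in $\mathcal B$.

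In case (i), no element is added. In case (ii), induction on the process shows that for each fact there are $r$ elements of $X$ determining all its arguments. In case (iii), let $b\ge1$ bound the frontier sizes. By induction, an element occurring at a position of rank $i$ is determined by at most $b^i$ elements of $X$. □

Case (i) covers all function-free universal Horn theories without constants, finite or infinite.

## 3 Learning simple logic programs

### 3.1 Basic clauses and determinacy

As in [20], a *basic clause* $C$ has the form $P(t_1,\dots,t_m)\leftarrow L_1,\dots,L_l$. The $L_i$ are background atoms, and every term is a variable or a constant of $\mathcal B$. A *solution* of $C$ in $\mathcal B$ is a substitution $\theta$ of constants for all variables that turns each $L_i$ into a fact. Its *head tuple* is $(t_1\theta,\dots,t_m\theta)$.

The *concept* $C_{\mathcal B}$ is the set of head tuples of solutions. The class $\mathcal C_{\mathcal B,m}$ consists of all $m$-ary concepts, among which we also count the empty set. Concepts are closed under conjunction, existential quantification and substitution of constants.

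Suppose $X\subseteq V(\mathcal B^t)$ contains the diagonal and $\mathcal H$ is a hull of $X$. We read $C$ over $\mathcal H$ by replacing each constant $a$ with $\vec a$. Every coordinate of a solution in $\mathcal H$ is a solution in $\mathcal B$. Conversely, $t$ solutions in $\mathcal B$ combine into one in $\mathcal B^t$, which is a solution in $\mathcal H$ if its values lie in $X$.

**Definition 2.** A clause $C$ is *$e$-determinate* over $\mathcal B$ if each variable $y$ has a set $I(y)$ of at most $e$ head positions and a partial function $f_y$ such that, for every $\mathbf a\in C_{\mathcal B}$, the substitution
$$y\mapsto f_y(\mathbf a|_{I(y)})$$
is a solution with head tuple $\mathbf a$. A class is *$e$-determinate* if every basic clause is $e$-determinate over every member.

The functions may depend on $C$ and $\mathcal B$. Placing their graphs, as new predicates, at the beginning of the body gives an equivalent clause that is determinate of depth one in the sense of [25].

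*Example 1.* Over the graph of a partial function $f$, the clause
$$P(x_1,x_2)\leftarrow R(x_1,y),R(x_2,y),R(z,y),R(w,z)$$
is 1-determinate: take $y=f(x_1)$, and choose $z,w$ once for each value of $y$.

Over $(\{0,1\},\le)$, consider the clause with head variables $x_1,\dots,x_k,x'_1,\dots,x'_k$ and body $x_i\le y\le x'_i$ for all $i$. Start with all $x_i=0$ and all $x'_i=1$. Changing one $x_i$ forces $y=1$, and changing one $x'_i$ forces $y=0$. Hence this clause is not $e$-determinate for any $e<k$.

A relation $\rho$ is *$d$-decomposable* if it contains every tuple that agrees, on each set of at most $d$ positions, with some tuple of $\rho$. Equivalently, $\rho$ is a conjunction of conditions on at most $d$ positions each. Let $\operatorname{dec}(\mathcal B)$ be the least $d\ge2$ for which all concepts over $\mathcal B$ are $d$-decomposable, or $\infty$ if there is none.

### 3.2 The learning problem

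The learner is given $\mathcal B\in\mathcal K$, $m$, $\varepsilon$, $\delta$, and random examples labeled by a concept in $\mathcal C_{\mathcal B,m}$. The class $\mathcal K$ is *polynomially learnable* if one algorithm, for every target and distribution, returns with probability at least $1-\delta$ a polynomially evaluable hypothesis of error at most $\varepsilon$, in time polynomial in $m,n,1/\varepsilon,1/\delta$. As in [20], the size of the target clause is not a parameter.

The class is *properly* learnable if, in addition, every expression of the hypothesis language denotes a member of $\mathcal C_{\mathcal B,m}$. The main theorem of [20] states that unary partial function graphs are properly learnable.

We use two standard facts [6]. Every learner needs a number of examples at least proportional to the VC-dimension. A learner that finds a consistent hypothesis in a finite set $F$ needs only $\lceil\varepsilon^{-1}\ln(|F|/\delta)\rceil$ examples.

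## 4 Product homomorphisms

In this paper, a *polymorphism* of $\mathcal B$ is a homomorphism $f:\mathcal B^t\to\mathcal B$ that is *idempotent*, i.e., satisfies $f(a,\dots,a)=a$. Polymorphisms act on tuples coordinatewise.

**Theorem 1** ([15, 21]). *The smallest concept containing $\mathbf a_1,\dots,\mathbf a_t$ consists of the tuples $f(\mathbf a_1,\dots,\mathbf a_t)$, where $f$ ranges over the $t$-ary polymorphisms. Thus a relation is a concept iff all polymorphisms preserve it.*

We call $\mathcal B$ *universal* if there are $U\subseteq V(\mathcal B)$ and a surjection $U\to\{0,1\}$ under which the preimage of every Boolean relation is a concept. The VC-dimension of $\mathcal C_{\mathcal B,m}$ is then at least $2^m$.

A *near-unanimity* operation has arity at least 3 and returns $a$ whenever all but at most one of its arguments equal $a$. A *cyclic* operation is invariant under cyclic shifts of its arguments. Let $\mathcal V(\mathcal B)$ be the variety generated by the algebra on $V(\mathcal B)$ whose operations are the polymorphisms.

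**Theorem 2.** *The following hold for every structure $\mathcal B$.*

*(i)* [1] *For $d\ge2$, we have $\operatorname{dec}(\mathcal B)\le d$ iff $\mathcal B$ has a near-unanimity polymorphism of arity $d+1$.*

*(ii)* [3, 7, 24, 30] *If $\mathcal B$ is not universal, then it has a cyclic polymorphism of every prime arity $p>n$. It also has a polymorphism $s$ satisfying the Siggers identity*
$$s(x,y,z,x)=s(y,x,y,z). \tag{2}$$

*(iii)* [18, 29, 31] *If $\mathcal V(\mathcal B)$ is not congruence meet-semidistributive, then there are $U\subseteq V(\mathcal B)$, a nontrivial abelian group $G$ and a surjection $\lambda:U\to G$ such that the following relation is a concept:*
$$\{(z_1,z_2,z_3,z_4)\in U^4:\ \lambda(z_1)-\lambda(z_2)=\lambda(z_3)-\lambda(z_4)\}. \tag{3}$$

*(iv)* [2] *If $\mathcal V(\mathcal B)$ is congruence distributive, then $\mathcal B$ has a near-unanimity polymorphism.*

Parts (ii) and (iii) are translated from their algebraic form by Theorem 1. For (ii), a finite idempotent algebra without a Taylor term has a subalgebra with a two-element quotient on which all operations are projections. For (iii), the cited results give a subalgebra with a quotient that is either of this kind or nontrivial and affine. In both cases the quotient preserves $z_1-z_2=z_3-z_4$ for a suitable abelian group.

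## 5 Application to local classes

Throughout this section, $\mathcal K$ is $c$-local. In Sections 5.1 and 5.2 we choose a set $X\subseteq V(\mathcal B^N)$ of size polynomial in $N$. We then show that the polymorphisms of Theorem 2(ii) would need more values than a hull of $X$ can offer. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mathcal B$ and $c$, but not on $N$.

### 5.1 Linear equations

**Lemma 1.** *If $\mathcal K$ has no universal member, then $\mathcal V(\mathcal B)$ is congruence meet-semidistributive for every $\mathcal B\in\mathcal K$.*

*Proof.* Otherwise some clause $C$ defines (3). Choose $a,b\in U$ with $\lambda(a)=0\ne\lambda(b)$. In $\mathcal B^N$, let $u_0=\vec a$, and let $u_j$ have $b$ in coordinate $j$ and $a$ elsewhere. Put $E=\{u_0,\dots,u_N\}$.

For all $u,u'\in E$, the tuples
$$(u,u',u,u')\quad\text{and}\quad(u,u,u',u') \tag{4}$$
satisfy (3) in every coordinate. For each of them, choose a solution of $C$ in $\mathcal B^N$ with this head tuple. Let $X$ consist of the values of these solutions and the diagonal, and let $\mathcal H$ be a hull of $X$. The tuples (4) belong to $C_{\mathcal H}$, and $|V(\mathcal H)|=O(N^{2c})$ by (1).

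As $\mathcal H$ is not universal, it has a cyclic polymorphism $f$ of arity $p>N$. This preserves $C_{\mathcal H}$, whose tuples satisfy (3) coordinatewise. In particular, $f(E^p)\subseteq U^N$. Define $F:E^p\to G^N$ by $F=\lambda\circ f$, with $\lambda$ applied coordinatewise. Put $F_1(u)=F(u,u_0,\dots,u_0)$, and note that $F(u_0,\dots,u_0)=0$.

Given $\mathbf v\in E^p$ and $i\le p$, apply $f$ to the tuple $(v_i,u_0,v_i,u_0)$ in argument $i$ and the tuples $(v_k,v_k,u_0,u_0)$ in the arguments $k\neq i$. By (3) and cyclicity,
$$F(\mathbf v)-F(v_1,\dots,v_{i-1},u_0,v_{i+1},\dots,v_p)=F_1(v_i).$$
Hence $F(\mathbf v)=\sum_iF_1(v_i)$. Idempotence gives $pF_1(u)=\lambda(u)$, and therefore
$$pF(\mathbf v)=\sum_i\lambda(v_i).$$

For $S\subseteq\{1,\dots,N\}$, let $\mathbf v$ list each $u_j$ with $j\in S$ once, padded with copies of $u_0$. Then $pF(\mathbf v)$ has support exactly $S$. So $f$ takes at least $2^N$ values, which is impossible for large $N$. □

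### 5.2 Modularity

Let $\Gamma(\mathcal B)$ be the following undirected graph on the binary polymorphisms of $\mathcal B$. Each 5-ary polymorphism $w$ satisfying $w(x,x,y,y,y)=x$ contributes an edge between
$$w(x,y,x,y,x)\quad\text{and}\quad w(x,y,x,y,y).$$
The next lemma is a variant of known two-variable tests for modularity (cf. [11]).

**Lemma 2.** *If the two projections are connected in $\Gamma(\mathcal B)$, then $\mathcal V(\mathcal B)$ is congruence modular.*

*Proof.* By Gumm's shifting criterion [16], it suffices to prove the following in every algebra of the variety. If $\alpha,\beta,\gamma$ are congruences with $\alpha\cap\beta\subseteq\gamma$, and
$$a\,\alpha\,b,\qquad a'\,\alpha\,b',\qquad a\,\beta\,a',\qquad b\,\beta\,b',\qquad a'\,\gamma\,b',$$
then $a\,\gamma\,b$.

Let $w$ define an edge. The elements $w(a,b,a,b,a)$ and $w(a,b,a',b',a')$ are $\beta$-related. Both are $\alpha$-related to $a$, the first by idempotence and the second because $w(a,a,a',a',a')=a$. So they are $\gamma$-related. The same holds for $w(a,b,a,b,b)$ and $w(a,b,a',b',b')$.

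Since $a'\,\gamma\,b'$, all four elements are $\gamma$-related. Thus adjacent operations have $\gamma$-related values at $(a,b)$. Following a path between the projections gives $a\,\gamma\,b$. □

For a 4-ary operation $s$, let $s_0(x)=x$, and let $s_{\ell+1}$ apply $s$ to four copies of $s_\ell$ on disjoint blocks of variables. The following is a standard argument about such iterates.

**Lemma 3.** *Let $s$ satisfy (2) on a set $A$. For all $u_0,u_1\in A$ and $\Phi:A\to\{0,1\}$, the Boolean function*
$$g(z_1,\dots,z_{4^\ell})=\Phi\big(s_\ell(u_{z_1},\dots,u_{z_{4^\ell}})\big)$$
*is constant or depends on at least $2^\ell$ variables.*

*Proof.* The case $\ell=0$ is clear. For $\ell>0$, the function $g$ satisfies (2) as a function of its four blocks. The two sides of (2) have different variables in each position. So if $g$ depends on at most one block, it is constant.

Otherwise $g$ depends on at least two blocks. For each of them, fix the other blocks so that the restriction is nonconstant. The restriction has the stated form with $\ell-1$ and another $\Phi$, so it depends on at least $2^{\ell-1}$ variables. □

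We also use Simon's theorem [27]: for every $\sigma$ there is an $L(\sigma)$ such that each Boolean function depending on at least $L(\sigma)$ variables has an input at which $\sigma$ different single-bit changes each alter its value.

**Lemma 4.** *If $\mathcal K$ has no universal member, then $\mathcal V(\mathcal B)$ is congruence modular for every $\mathcal B\in\mathcal K$.*

*Proof.* Suppose not. By Lemma 2, there is a $\{0,1\}$-valued function $\chi$ that is constant on the components of $\Gamma(\mathcal B)$ and separates the two projections. Put $\sigma=3cn^2+1$, choose $\ell$ with $2^\ell\ge L(\sigma)$, and put $p=4^\ell$. None of these numbers depends on $N$.

*The hull.* Index the coordinates of $\mathcal B^N$ by $\mathbb Z_N$. An *interval* is a set of cyclically consecutive residues, including $\emptyset$ and $\mathbb Z_N$. Write $[a,b]_S$ for the vector with value $b$ on $S$ and $a$ elsewhere.

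Let $X$ consist of all vectors that differ in at most one coordinate from some $[a,b]_S$ with $S$ an interval. Then $|X|=O(N^3)$, so a hull $\mathcal H$ has $O(N^{3c})$ elements. It has a polymorphism $s$ satisfying (2).

For a sequence $\mathbf S=(S_1,\dots,S_p)$ of intervals, define
$$F_{\mathbf S}(a,b)=s_\ell\big([a,b]_{S_1},\dots,[a,b]_{S_p}\big).$$
This is a homomorphism $\mathcal B^2\to\mathcal H$. Its $j$-th coordinate $F_{\mathbf S}^j$ is a binary polymorphism of $\mathcal B$.

*Claim. For fixed $j$, the value $\chi(F^j_{\mathbf S})$ depends only on which of $S_1,\dots,S_p$ contain $j$.*

An interval avoiding $j$ can be shrunk to $\emptyset$, and one containing $j$ can be enlarged to $\mathbb Z_N$. Both can be done through intervals, changing one point other than $j$ at a time. It therefore suffices to treat sequences $\mathbf S,\mathbf S'$ that differ only in that $S'_q=S_q\cup\{i\}$, where $i\notin S_q$ and $i\neq j$.

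For $k\le p$, let $\mu_k(v_1,\dots,v_5)$ agree with $[v_1,v_2]_{S_k}$ outside coordinate $i$. In coordinate $i$, let its value be
$$\begin{cases}v_3&\text{if }k\ne q\text{ and }i\notin S_k,\\ v_4&\text{if }k\ne q\text{ and }i\in S_k,\\ v_5&\text{if }k=q.\end{cases}$$
Each coordinate of $\mu_k$ is a projection, and its image lies in $X$. So $\mu_k$ is a homomorphism $\mathcal B^5\to\mathcal H$. Consequently, the $j$-th coordinate of $s_\ell(\mu_1,\dots,\mu_p)$ is a 5-ary polymorphism $w$ of $\mathcal B$.

At $(x,x,y,y,y)$, all the $\mu_k$ take the same value $[x,y]_{\{i\}}$. Since $s_\ell$ is idempotent and $j\neq i$, we get $w(x,x,y,y,y)=x$. Moreover,
$$w(x,y,x,y,x)=F^j_{\mathbf S}(x,y),\qquad w(x,y,x,y,y)=F^j_{\mathbf S'}(x,y).$$
These two operations are therefore adjacent in $\Gamma(\mathcal B)$, which proves the claim.

*Counting.* By the claim, there are functions $g_j:\{0,1\}^p\to\{0,1\}$ with $\chi(F^j_{\mathbf S})=g_j(\mathbf z)$, where $z_k=1$ iff $j\in S_k$. They can be computed using only the intervals $\emptyset$ and $\mathbb Z_N$. Hence they have the form in Lemma 3, with $s$ acting pointwise on the maps $V(\mathcal B)^2\to V(\mathcal H)$, and with $u_0(a,b)=\vec a$ and $u_1(a,b)=\vec b$. They are nonconstant, because the inputs $0\cdots0$ and $1\cdots1$ give the two projections. So each $g_j$ depends on at least $L(\sigma)$ variables.

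There is a set $J$ of at least $N/2^{2^p}$ coordinates $j$ that share the same function $g_j=g$. By Simon's theorem, there are an input $\mathbf z$ and distinct positions $k_1,\dots,k_\sigma$ such that changing $\mathbf z$ at any one of them alters $g(\mathbf z)$.

Let $T=\{j_1,\dots,j_\sigma\}$ be a $\sigma$-element subset of $J$. Start with $S_k=\emptyset$ if $z_k=0$ and $S_k=\mathbb Z_N$ if $z_k=1$. For each $i\le\sigma$, change whether $j_i$ belongs to $S_{k_i}$. The resulting sets are intervals, and for $j\in J$,
$$\chi(F^j_{\mathbf S})\ne g(\mathbf z)\iff j\in T.$$
Different sets $T$ thus give different maps $F_{\mathbf S}$, so there are at least $\binom{|J|}{\sigma}=\Omega(N^\sigma)$ such maps. But there are only $|V(\mathcal H)|^{n^2}=O(N^{\sigma-1})$ maps from $V(\mathcal B)^2$ to $V(\mathcal H)$. This is a contradiction for large $N$. □

**Theorem 3.** *In a local class, either some member is universal, or every member has a near-unanimity polymorphism.*

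*Proof.* A modular, meet-semidistributive lattice contains neither a pentagon nor a diamond, so it is distributive. If no member is universal, Lemmas 1 and 4 therefore show that each $\mathcal V(\mathcal B)$ is congruence distributive. Apply Theorem 2(iv). □

### 5.3 Decomposable concepts

In the second case of Theorem 3, $\operatorname{dec}(\mathcal B)$ is finite for each member. The next lemma will give a bound that is uniform over the class.

**Lemma 5.** *Let $3\le d=\operatorname{dec}(\mathcal B)<\infty$ and $k=\lfloor(d+1)/2\rfloor$. There are constants $a_i\ne b_i$ and a $k$-ary concept whose intersection with $\prod_{i\le k}\{a_i,b_i\}$ consists of all tuples except $(a_1,\dots,a_k)$. Consequently, $\mathcal C_{\mathcal B,kq}$ has VC-dimension at least $q^k$ for every $q\ge1$.*

*Proof.* Some concept is $d$-decomposable but not $(d-1)$-decomposable. Projecting it to suitable positions gives a $d$-ary concept $\rho$, a tuple $\mathbf a\notin\rho$, and tuples $\mathbf a^1,\dots,\mathbf a^d\in\rho$ such that $\mathbf a^i$ differs from $\mathbf a$ only in position $i$.

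Let $f$ be a near-unanimity polymorphism of arity $d+1$. For $i\le k$, let $b_i$ be its value when arguments $2i-1$ and $2i$ are the $i$-th entry of $\mathbf a^i$ and all other arguments are $a_i$.

Let $T\subseteq\{1,\dots,k\}$ be nonempty. Apply $f$ with $\mathbf a^i$ in arguments $2i-1$ and $2i$ for each $i\in T$. Fill the remaining arguments with distinct tuples $\mathbf a^j$, $j\notin T$. There are enough of these, since $d+1-2|T|\le d-|T|$.

The result lies in $\rho$. It has $b_i$ in each position $i\in T$ and, by near-unanimity, $a_j$ in every other position $j$. Taking $T=\{i\}$ shows that $b_i\ne a_i$. Fixing each position $j>k$ to $a_j$ gives the required concept $\rho'$.

Now use head variables $x_{i,j}$ for $i\le k$ and $j\le q$. To each $(j_1,\dots,j_k)$, assign the example with $x_{i,j}=a_i$ if $j=j_i$, and $x_{i,j}=b_i$ otherwise. Among these $q^k$ examples, the condition $\rho'(x_{1,j_1},\dots,x_{k,j_k})$ rejects exactly the one assigned to $(j_1,\dots,j_k)$. Conjunctions of these conditions shatter the examples. □

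By Example 1, decomposability of one structure does not give determinacy. Decomposability of its hulls does.

**Lemma 6.** *If $\operatorname{dec}(\mathcal B)\le d$ for all $\mathcal B\in\mathcal K$, then $\mathcal K$ is $cd$-determinate.*

*Proof.* Let $\rho=C_{\mathcal B}$, which we may assume nonempty. Consider the power $\mathcal B^\rho$, whose coordinates are indexed by the tuples $\mathbf a\in\rho$.

For each set $I$ of at most $d$ head positions and each $\mathbf a\in\rho$, choose a solution $\theta_{I,\mathbf a}$ whose head tuple agrees with $\mathbf a$ on $I$. Make this choice depend only on $I$ and $\mathbf a|_I$. For fixed $I$, these solutions combine into a solution $\theta_I$ in $\mathcal B^\rho$.

Let $X$ consist of the diagonal and the values of all the $\theta_I$, and let $\mathcal H$ be a hull of $X$. Viewed as a function of $\mathbf a$, each element of $X$ depends on at most $d$ positions. So each element of $\mathcal H$ depends on at most $cd$ positions.

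Put $\xi_i=(a_i)_{\mathbf a\in\rho}$. The tuple $\xi=(\xi_1,\dots,\xi_m)$ agrees on each $I$ with the head tuple of $\theta_I$, which belongs to $C_{\mathcal H}$. Since $\operatorname{dec}(\mathcal H)\le d$, there is a solution $\theta$ in $\mathcal H$ with head tuple $\xi$.

Coordinate $\mathbf a$ of $\theta$ is a solution in $\mathcal B$ with head tuple $\mathbf a$. The value it gives to a variable $y$ is coordinate $\mathbf a$ of the element $y\theta$ of $\mathcal H$. This is a function of a fixed set of at most $cd$ positions of $\mathbf a$. □

### 5.4 Determinacy and polynomial learnability

Decomposable concepts are learned by the familiar projection algorithm (cf. [10]). We write its output as a logic program with invented predicates.

**Algorithm 1** PROJECTIONS

**Require:** a set $S$ of positive examples of arity $m$, and an integer $d$

**Ensure:** a program defining the smallest $d$-decomposable relation containing $S$

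1. **for all** $I\subseteq\{1,\dots,m\}$ with $|I|=\min\{d,m\}$ **do** introduce a predicate $Q_I$ with the facts $Q_I(\mathbf a|_I)$, $\mathbf a\in S$
2. **return** these facts and the clause $P(\mathbf x)\leftarrow\bigwedge_IQ_I(\mathbf x|_I)$

We can now prove the main result.

**Theorem 4.** *For every local class $\mathcal K$, the following are equivalent.*

*(i) $\mathcal K$ is polynomially learnable.*

*(ii) One polynomial in $m$ and $n$ bounds the VC-dimension of $\mathcal C_{\mathcal B,m}$ for all $\mathcal B\in\mathcal K$.*

*(iii) There is a $d$ with $\operatorname{dec}(\mathcal B)\le d$ for all $\mathcal B\in\mathcal K$.*

*(iv) $\mathcal K$ is $e$-determinate for some $e\geq 1$.*

*Proof.* (i)⇒(ii) follows from the sample lower bound in Section 3.2.

(ii)⇒(iii). No member is universal, so each $\operatorname{dec}(\mathcal B)$ is finite by Theorems 3 and 2(i). Suppose the polynomial has degree $\gamma\ge1$. Fixing $\mathcal B$ and letting $q$ grow in Lemma 5 gives $\operatorname{dec}(\mathcal B)\le2\gamma$.

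(iii)⇒(iv) is Lemma 6.

(iv)⇒(iii). A tuple $\mathbf a$ belongs to $C_{\mathcal B}$ iff the substitution in Definition 2 is defined, sends each body atom to a fact, and sends each head term $t_i$ to $a_i$. This is a conjunction of conditions on at most $\max\{er,e+1\}=er$ positions each.

(iii)⇒(i). The hypothesis of Algorithm 1 contains the positive examples and is contained in the target, so it is consistent. It is computed and evaluated in polynomial time. There are at most $2^{(mn)^d}$ possible hypotheses, so $O(\varepsilon^{-1}((mn)^d+\ln(1/\delta)))$ examples suffice. □

*Example 2.* A local class can fail to be learnable even though each member is learnable. Consider the digraphs that have no directed walk of length two and have a vertex $u$ with an edge to every vertex of positive indegree. The class is 1-local, since $\mathcal B^t[X\cup\{\vec u\}]$ is a hull of $X$.

In a satisfiable clause, a variable outside the head that is the source of an edge can be set to $u$. Each remaining variable outside the head requires some terms to have a common successor. This holds iff it holds for every set of at most $n$ of them. Hence $\operatorname{dec}(\mathcal B)\le\max\{n,2\}$.

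Now take the member with edges $a_i\to b_j$ for $i\neq j$ and $u\to b_j$, where $i,j\le d$. The tuple $(a_1,\dots,a_d)$ shows that "$x_1,\dots,x_d$ have a common successor" is not $(d-1)$-decomposable. So condition (iii) fails.

## 6 Application to monotone product classes

A *monotone product class* is a class closed under products and substructures. Such a class is 1-local. Examples are the unary partial function graphs and, more generally, the finite models of any set of denials and equality dependencies. For these classes we obtain a sharper theorem, without using Theorem 2.

A *route* of length $l\ge1$ is a sequence of triples $(R_i,p_i,q_i)$, $i=1,\dots,l$, where $p_i$ and $q_i$ are positions of the predicate $R_i$. A *walk* along it is a sequence $W_0,\dots,W_{2l}$ in which $W_{2i-1}$ is an $R_i$-fact with the element $W_{2i-2}$ in position $p_i$ and the element $W_{2i}$ in position $q_i$.

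Two walks along a route in the same structure *diverge* if they agree at index $0$ and nowhere else. They *converge* if they agree at index $2l$ and nowhere else. A route is a *zigzag* of $\mathcal K$ if it has a diverging pair in some member and a converging pair in some member.

### 6.1 A combinatorial characterization

**Lemma 7.** *A class without a zigzag is 1-determinate.*

*Proof.* Fix a member $\mathcal B$ and a clause that has a solution in it. Form the bipartite graph joining each body atom to its variables. For solutions $\theta,\theta'$, let $\Delta(\theta,\theta')$ be the set of variables and atoms on which they differ. If a variable belongs to this set, so do its neighbors.

Fix a variable $y$. Let $A(\theta,\theta')$ be the component of $y$ in the subgraph induced by $\Delta(\theta,\theta')$, or the empty set if $y\theta=y\theta'$. Replacing $\theta$ by $\theta'$ on the variables of $A(\theta,\theta')$ gives a solution, since every atom is then mapped as by $\theta$ or as by $\theta'$.

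We claim that the sets $A(\theta,\theta')$ form a chain under inclusion. Suppose that $A=A(\theta,\theta')$ and $A'=A(\tau,\tau')$ are incomparable. Let $Z$ be the component of $y$ in $A\cap A'$. Since $A$ is connected, some $z'\in A\setminus Z$ is adjacent to $Z$. It is not in $\Delta(\tau,\tau')$, as otherwise it would lie in $Z$. It is therefore a variable, because every atom adjacent to a variable of $Z$ is in $\Delta(\tau,\tau')$. In the same way, there is a variable $z\in A'\setminus Z$ that is adjacent to $Z$ and is not in $\Delta(\theta,\theta')$.

A path from $z$ through $Z$ to $z'$ defines a route. Along it, $\theta,\theta'$ give diverging walks and $\tau,\tau'$ give converging walks. This is a zigzag, and the claim follows.

Let $Y$ be a nonempty set of variables with $y\notin Y$. By the claim, there is an $x\in Y$ belonging to every $A(\theta,\theta')$ that meets $Y$. If $x\theta=x\theta'$, then $A(\theta,\theta')$ avoids $Y$, so some solution agrees with $\theta$ on $Y$ and with $\theta'$ on $y$.

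For each value $b$ that $x$ takes in a solution, fix one such solution $\theta'$ and put $f(b)=y\theta'$. Every solution can then be changed outside $Y$ so as to satisfy $y=f(x)$.

Start with $Y$ equal to the set of head variables, and add the other variables one at a time. Composing the resulting unary partial functions expresses each variable as a function of one head variable. If the head has no variables, a single fixed solution suffices. □

**Lemma 8.** *A monotone product class with a zigzag has a universal member.*

*Proof.* Take a zigzag $\omega$ of minimum length $l$, with a converging pair $T,T'$ in $\mathcal B_1$ and a diverging pair $U,U'$ in $\mathcal B_2$. Minimality has the following consequence.

(∗) *In any member of the class, two walks along $\omega$ that agree at a positive index have the same last element.*

Otherwise their last agreement is at an even index strictly between $0$ and $2l$. From there they diverge along a proper final segment of $\omega$. Since $T,T'$ converge along this segment, it would be a shorter zigzag.

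For a structure $\mathcal A$ and $i\in\{1,2,3\}$, define an injective homomorphism $\iota_i:\mathcal A^2\to\mathcal A^8$ by
$$\iota_i(z_1,z_2)=(z_{\tau(i)})_{\tau\in\{1,2\}^3}.$$
For $i\ne i'$, we have $\iota_i(\mathbf z)=\iota_{i'}(\mathbf z')$ iff $\mathbf z=\mathbf z'$ and this pair is diagonal.

Let $W=((T,T'),(U,U'))$, a walk in $\mathcal B_1^2\times\mathcal B_2^2$. Let $W^{ij}$ be its image under $\iota_i\times\iota_j$. This walk starts at an element $a_i$ depending only on $i$, and ends at an element $b_j$ depending only on $j$. The three $a_i$ are distinct, and so are the three $b_j$. Let $\mathcal H\subseteq\mathcal B_1^8\times\mathcal B_2^8$ consist of the facts of the six walks $W^{ij}$ with $i\ne j$, together with their arguments. It belongs to the class.

Let $Z$ be any walk along $\omega$ in $\mathcal H$ starting at $a_i$. Its first fact is $W^{i'j}_{2h-1}$ for some $i'\ne j$ and some $h$, and has $a_i$ in position $p_1$. Since $T_0\ne T'_0$, the property of the maps $\iota_i$ forces $i'=i$. By injectivity, $W_{2h-1}$ has $W_0$ in position $p_1$.

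If $h>1$, then $W_0,W_{2h-1},W_{2h},\dots,W_{2l}$ is a walk along a shorter route. Its components give a converging pair and a diverging pair, contrary to minimality. So $h=1$, and $Z$ ends at $b_j$ by (∗). The same argument applies to the reversed route, with the two pairs exchanged.

Thus the concept $E(x,y)$, "some walk along $\omega$ leads from $x$ to $y$", satisfies
$$\{y:E(a_i,y)\}=\{b_j:j\ne i\},\qquad\{x:E(x,b_j)\}=\{a_i:i\ne j\}.$$
This is a six-cycle, a well-known source of hardness [14]. We check universality directly.

On $\{b_1,b_2,b_3\}$, the concept
$$M(y,y',y'')\iff\exists x\,\big(E(x,y)\wedge E(x,y')\wedge E(x,y'')\big)$$
says that the three arguments are not all different. With indices modulo 3, each set $Y_j=\{b_j,b_{j+1}\}$ is a concept. Call $y_j\in Y_j$ *low* if $y_j=b_j$, and *high* otherwise.

The condition $M(y_j,y_{j+1},b_{j+1})$ fails exactly when $y_j$ is low and $y_{j+1}$ is high. Together, these three conditions say that $y_1,y_2,y_3$ are all low or all high. They therefore define bijections between the $Y_j$ that preserve low and high. On the other hand, $M(y_1,y_2,y_3)$ holds iff $y_1,y_2,y_3$ are neither all low nor all high.

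Hence the ternary not-all-equal relation on $Y_1$ is a concept. The only idempotent Boolean operations preserving this relation are projections [26]. By Theorem 1, every relation on $Y_1$ is a concept. □

**Theorem 5.** *For every monotone product class $\mathcal K$, exactly one of the following holds.*

*(i) $\mathcal K$ has no zigzag. It is 1-determinate, and Algorithm 1 learns it with $d=2$.*

*(ii) $\mathcal K$ has a zigzag. It contains a universal structure $\mathcal B$, so $\mathcal C_{\mathcal B,m}$ has VC-dimension at least $2^m$ for all $m$.*

*Proof.* By Lemmas 7 and 8, only the value $d=2$ remains to be justified. If there is no zigzag of length one, then of any two positions of a predicate, one determines the other. So one position determines the whole fact, and every background relation is 2-decomposable. In the proof of (iv)⇒(iii) in Theorem 4, with $e=1$, each condition then splits into conditions on at most two head positions. □

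**Corollary 1.** *A class of digraphs closed under products and subgraphs is polynomially learnable iff all its members have outdegree at most 1, or all have indegree at most 1.*

*Proof.* If both alternatives fail, then $(R,1,2)$ is a zigzag. Otherwise [20] applies, after reversing the edges if necessary. □

### 6.2 Functional dependencies

A *functional dependency* says that two $R$-facts agreeing on a given nonempty set of positions also agree on another given position. A position is a *key* if the dependencies imply that it determines the whole fact.

**Theorem 6.** *Let $\mathcal K$ be the class of finite models of a set of functional dependencies, over a vocabulary with at least one nonunary predicate.*

*(i) $\mathcal K$ is polynomially learnable iff either every position of every predicate is a key, or there is only one nonunary predicate, and it is binary and has a key.*

*(ii) If NP ≠ RP, then $\mathcal K$ is properly learnable iff the vocabulary consists of a single binary predicate with a key.*

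The second alternative of (i) covers the colored unary partial function graphs. Part (ii) says that the theorem of [20] covers every case of proper learnability in this family.

*Proof.* (i) If all positions are keys, there is no diverging pair.

Suppose next that the only nonunary predicate is $R$ and, without loss of generality, that $R(u,v)$ means $v=f(u)$ for a partial function $f$. Assign levels along a route: a step $(R,1,2)$ raises the level by one, a step $(R,2,1)$ lowers it by one, and other steps preserve both the level and the element. Fix an even index of maximum level. By induction outward from this index, the element there is obtained from every other element of the walk by iterating $f$ as often as the levels differ. It is thus determined by the first element, and also by the last. A diverging pair forces this index to be $0$, while a converging pair forces it to be $2l$. So there is no zigzag.

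Conversely, suppose both alternatives fail. Some position $p$ of a predicate $R$ does not determine some position $q$. If $R$ is binary and is the only nonunary predicate, then it has no key, and $(R,1,2)$ is a zigzag.

Otherwise, choose distinct positions $p',q'$ of a predicate $R'$ such that either $R'\ne R$ or $q\notin\{p',q'\}$. Consider the route
$$(R,p,q),\ (R',p',q'),\ (R,q,p).$$
Take two $R$-facts that agree exactly on the positions determined by $p$ and otherwise use distinct constants. They satisfy the dependencies. Extend each to a walk, using a new constant wherever the route does not prescribe one. No further pair of facts with the same predicate agrees in any position, so we obtain a diverging pair in a model. The reversed route has the same form, which gives a converging pair. Now apply Theorem 5.

(ii) Sufficiency is [20]. By (i), it remains to prove hardness when $R$ is nonunary and either there is a second predicate $Q$, or $R$ has arity at least 3. We use the prime encoding of Stockmeyer and Meyer [28]. A related hardness result for colored trees appears in [8].

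Let a 3-CNF formula have clauses $F_1,\dots,F_t$, where $t\ge2$. An integer $k\ge0$ encodes the assignment in which variable $j$ is true iff the $j$-th prime divides $k$. For each $F_i$, take a directed cycle on the residues modulo the product of the primes of its variables, and *mark* the residues that satisfy $F_i$. Add a cycle of length one with an unmarked element $z$. Write $u^+$ for the successor of $u$.

If $Q$ exists, use the facts $R(u,u^+,\dots,u^+)$ for all $u$, and $Q(u,\dots,u)$ for marked $u$. Otherwise use the facts $R(u,u^+,u',\dots,u')$, where $u'=u$ if $u$ is marked, and $u'$ is a new element if it is not. The resulting structure $\mathcal B$ has polynomial size. Every fact is determined by its predicate and any one position, so $\mathcal B\in\mathcal K$.

Let $m=1$. The positive examples are the zeros of the $t$ clause cycles, and the negative example is $z$. If $k$ encodes a satisfying assignment, the clause "the $k$-th successor of $x$ is marked" is consistent.

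If the formula is unsatisfiable, consider the component of $\mathcal B^t$ containing the tuple of positive examples. It is a cycle on which no element is marked in all coordinates, together with pendant elements in the second encoding. It avoids the diagonal, since its coordinates lie in different components of $\mathcal B$. Map this cycle to $z$ and its pendant elements to $z'$. Map all other components by the first projection. This is a polymorphism, so by Theorem 1 every concept containing the positive examples contains $z$.

Thus a consistent concept exists iff the formula is satisfiable. Run a proper learner, within its time bound, on the uniform distribution over the examples, with $\varepsilon=1/(t+2)$ and $\delta=1/2$. Accept iff its output is consistent. This puts 3-SAT in RP. □

## 7 Remarks and open problems

For local classes, a structural restriction on the background knowledge gives polynomial learnability exactly when it makes all clauses determinate through Skolem functions of bounded arity. Locality cannot be dropped. The class consisting only of $(\{0,1\},\le)$ has a majority polymorphism and is therefore learnable, but it is not $e$-determinate for any $e$, by Example 1.

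The lower bounds in Theorems 4 and 5 use large target clauses. Admitting the target size as a parameter is unlikely to help. By Theorem 3 and Lemma 5, a nonlearnable local class expresses a $k$-ary disjunction for every $k$. A Boolean function of $k$ out of $q$ variables is a conjunction of at most $2^k$ such disjunctions. With one head argument for each literal and each of the $k$ places of a disjunction, it becomes a clause of size $O_k(q)$ over a structure depending only on $k$. A learner polynomial in the target size would therefore learn $k$-juntas in time $O_k(q^\gamma)$, with $\gamma$ independent of $k$.

Theorem 3 also classifies the evaluation of clauses. Over a universal structure, it is NP-complete to decide whether a body has a solution. With a near-unanimity polymorphism, this problem is in NL [4]. So a local class either has one NP-complete member, or the problem is in NL for every member.

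Two questions remain open. The first is whether the conditions of Theorem 4 can be decided from a finite set of axioms, as Theorem 6 does for functional dependencies. The second is to characterize the properly learnable local classes. Theorem 6 shows that, unless NP = RP, even 1-determinacy is not sufficient for this.
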